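\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\Mat}{\mathbb M}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\br}{\boldsymbol r}
\newcommand{\by}{\boldsymbol y}
\newcommand{\Cchi}{\chi_{\max}}

\title{Additivity by counting eigenvalues:\\
a short proof of the Schur-weighted block entropy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
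Why do entangled codewords fail to raise the classical capacity of a
qubit-to-qubit channel, or of a finite-dimensional channel covariant under all
diagonal unitaries? Wu derived both facts from one matrix estimate, the
Schur-weighted block entropy inequality. The original proof rests on a matrix
maximum principle and on Lieb's trace-function concavity. We give a short,
self-contained proof of the full inequality that uses neither. We write the
entropy as an integral of log-determinants, bound each log-determinant by
eigenvalue counts that involve one block at a time, and integrate. Beyond basic
linear algebra, the only operator inequality needed is that inversion reverses
the order of positive definite matrices. We include the deductions of strong
Holevo additivity for both classes of channels.
\end{abstract}

\tableofcontents

\section{Introduction}

For which quantum channels are product codewords as good as entangled ones?
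With product codewords and joint decoding, the best rate of classical
communication over a channel $\A$ is the Holevo information
\[
 \Cchi(\A)=\max_{\{p_x,\rho_x\}}
 \Big[S\Big(\sum_xp_x\A(\rho_x)\Big)-\sum_xp_xS(\A(\rho_x))\Big],
 \qquad S(\rho)=-\Tr\rho\log\rho .
\]
With arbitrary codewords it is the capacity
$\mathcal C(\A)=\lim_n\frac1n\Cchi(\A^{\otimes n})$~\cite{Holevo,SW}.

The two rates agree for entanglement-breaking, unital qubit and depolarizing
channels~\cite{Shor,KingUnital,KingDepol}, but not in general~\cite{Hastings}.
In 2026 equality was proved for amplitude damping and generalized amplitude
damping~\cite{Tang,Fang,OpenAI}, and for all qubit-to-qubit
channels~\cite{Kitamura}. Wu~\cite{Wu} then found the \emph{Schur-weighted block
entropy inequality}. It extends the entropy inequalities of~\cite{Tang,OpenAI},
recovers the qubit theorem, and settles all phase-covariant channels. It has
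since been applied in~\cite{SongFang,Das}. Later work treats every channel with
a qubit output~\cite{Goel,AdessoFang} or a qubit input~\cite{ZhenWang}; the
proofs in~\cite{AdessoFang,ZhenWang} use two-copy variations and Fourier
analysis.

Wu first proves a rank-one case and then extends it by a supporting-hyperplane
argument. The difficulty lies in two lemmas~\cite[Lemmas~3.2 and~3.3]{Wu}, whose
proofs are given in a separate Lean development. The first states that a
partially minimized entropy difference is concave, and relies on a matrix
maximum principle~\cite{Lempert}. The second states that the scalar side of the
inequality is jointly convex, and relies on trace-function
concavity~\cite{Lieb}.

Here we prove the same inequality (Theorem~\ref{thm:block}) directly. There is
no reduction to rank one and no optimization problem, and no convexity or
concavity theorem for matrix functions is used. The one auxiliary result is a
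determinant bound (Lemma~\ref{lem:det}), proved by a single differentiation.
Strong additivity follows for phase-covariant channels (Theorem~\ref{thm:pc})
and qubit-to-qubit channels (Theorem~\ref{thm:qubit}). Our contribution is the
proof in Section~\ref{sec:block}. The three theorems are those of~\cite{Wu}, and
the deductions in Sections~\ref{sec:pc} and~\ref{sec:qubit} are Wu's, with minor
changes.

Several ingredients have earlier sources. Tang, Zhu, Bai and Wang used a
log-determinant representation, followed by convexity and dephasing arguments,
for the triangular special case~\cite[Theorem~4.2]{Tang}. Lemma~\ref{lem:det} is
a matrix version of the rearrangement and greedy bounds for submodular
functions~\cite{Lorentz,Edmonds}; see~\cite{AKP} for related work on rearranging
sums of tensor products. Identity~\eqref{eq:BS} is the Birman--Schwinger
principle~\cite{Birman,Schwinger}. The idea of proving an entropy inequality by
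integrating an elementary trace bound along a matrix pencil appears in Frenkel's
proof of data processing~\cite{Frenkel}.\footnote{The title
of~\cite{Pullagurla}, as listed in~\cite{ZhenWang}, announces a Schur-weighted
Schatten-norm inequality. We have not seen that manuscript and make no
comparison with it. Our description of Wu's two lemmas follows the text
of~\cite{Wu}.}

\section{An entropic criterion for strong additivity}

All spaces are finite dimensional and all ensembles are finite. Logarithms are
natural; the theorems do not depend on the base. For a unit vector $\ket\psi$ we
write $\psi=\ket\psi\bra\psi$. A channel $\A$ is \emph{strongly Holevo additive}
if
\begin{equation}\label{eq:strong}
 \Cchi(\A\otimes\M)=\Cchi(\A)+\Cchi(\M)
\end{equation}
for all channels $\M$. By induction this gives $\mathcal C(\A)=\Cchi(\A)$. The
following variant of a standard criterion (see~\cite{HS}
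and~\cite[Section~2]{Wu}) serves for both applications.

\begin{lemma}\label{lem:criterion}
Let $\A:A\to B$ and $\M:A'\to B'$ be channels. Let $\mathcal D$ be either the
identity map on $B$ or the map that keeps the diagonal in a fixed orthonormal
basis of $B$. Suppose that every pure state $\psi$ on $AA'$, with marginals
$\rho_A,\rho_{A'}$, admits ensembles $\{p_\ell,\eta_\ell\}$ on $A$ and
$\{q_k,\tau_k\}$ on $A'$ such that
\begin{gather}
 \sum_\ell p_\ell\A(\eta_\ell)=\mathcal D(\A(\rho_A)),\qquad
 \sum_kq_k\tau_k=\rho_{A'},\label{eq:averages}\\
 S((\A\otimes\M)(\psi))\ge
 \sum_\ell p_\ell S(\A(\eta_\ell))+\sum_kq_kS(\M(\tau_k)).\label{eq:split}
\end{gather}
Then \eqref{eq:strong} holds for this pair.
\end{lemma}

\begin{proof}
Product ensembles give ``$\ge$''. For ``$\le$'', concavity of $S$ lets us
restrict to ensembles $\{\pi_x,\psi_x\}$ of pure states. If $\bar\rho$ is the
average state, then
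\[
 S((\A\otimes\M)(\bar\rho))\le
 S\big(\mathcal D(\A(\bar\rho_A))\big)+S(\M(\bar\rho_{A'})),
\]
because entropy is subadditive and $\mathcal D$ does not decrease it. Subtract
the average of \eqref{eq:split} over $x$. By \eqref{eq:averages}, the right side
becomes the sum of the Holevo quantities of $\{\pi_xp^x_\ell,\eta^x_\ell\}$ for
$\A$ and of $\{\pi_xq^x_k,\tau^x_k\}$ for $\M$.
\end{proof}

\section{The block entropy inequality by counting eigenvalues}\label{sec:block}

Put $S(X)=-\Tr X\log X$ for every positive semidefinite $X$, with $0\log0=0$.
For $C=(c_{ij})\in\Mat_m$ and a block matrix $H=(H_{ij})$ on
$\bigoplus_{i=1}^m\C^{n_i}$, let $C\odot H=(c_{ij}H_{ij})$. Let $\mathcal P$ be
the map that keeps the diagonal blocks. As in~\cite{Wu}, set
\[
 \Delta(J,W)=S(J+W)-S(\mathcal P(J))-S(W),
\]
where matrices on $\C^m$ are read as having $1\times1$ blocks.

\begin{theorem}[{Schur-weighted block entropy inequality
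\cite[Theorem~3.1]{Wu}}]\label{thm:block}
Let $C\in\Mat_m$ be positive semidefinite, and let $H=(H_{ij})$ and
$W=\bigoplus_iW_i$ be positive semidefinite on $\bigoplus_{i=1}^m\C^{n_i}$. Put
$r_i=\Tr H_{ii}$, $y_i=\Tr W_i$, $D_{\br}=\diag(r_i)$ and $D_{\by}=\diag(y_i)$.
Then
\begin{equation}\label{eq:deficit}
 \Delta(C\odot H,W)\ge\Delta(D_{\br}^{1/2}CD_{\br}^{1/2},D_{\by}).
\end{equation}
Equivalently, with terms of weight zero omitted,
\begin{equation}\label{eq:block}
 S(C\odot H+W)\ge S(D_{\br}^{1/2}CD_{\br}^{1/2}+D_{\by})
 +\sum_ic_{ii}r_iS(H_{ii}/r_i)+\sum_iy_iS(W_i/y_i).
\end{equation}
\end{theorem}

For a Hermitian matrix $Y$, let $N(Y>a)$ be the number of its eigenvalues that
exceed $a$, with multiplicity. A scalar added to a matrix means that multiple of
the identity. The next lemma separates the blocks from one another.

\begin{lemma}\label{lem:det}
Let $P_1,\dots,P_m\in\Mat_k$ and $Q_1,\dots,Q_m\in\Mat_n$ be positive
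semidefinite. Let $\kappa_1,\dots,\kappa_m$ be continuously differentiable
functions on $[0,\infty)$ that decrease strictly to $0$. Put
\[
 G(s)=I+\sum_i\kappa_i(s)P_i,\qquad
 w_i(s)=-\kappa_i'(s)\Tr\big(G(s)^{-1}P_i\big)\ge0 .
\]
Then
\begin{align}
 \log\det G(t)&=\sum_i\int_t^\infty w_i(s)\,ds\qquad(t\ge0),\label{eq:det0}\\
 \log\det\Big(I+\sum_iP_i\otimes Q_i\Big)
 &\ge\sum_i\int_0^\infty w_i(s)\,N\big(Q_i>\kappa_i(s)\big)\,ds.\label{eq:det}
\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:det0} holds because
$(\log\det G)'=\Tr(G^{-1}G')=-\sum_iw_i$ and $G(\infty)=I$.
For~\eqref{eq:det}, cap the eigenvalues of $Q_i$ at $\kappa_i(s)$:
\[
 M(s)=I+\sum_iP_i\otimes\min\{Q_i,\kappa_i(s)\}.
\]
Then $I\le M\le G\otimes I$, so $M^{-1}\ge G^{-1}\otimes I$. The path $M$ is
continuous and piecewise continuously differentiable. Except at the finitely
many $s$ where some $\kappa_i(s)$ is an eigenvalue of $Q_i$, we have
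$-M'=-\sum_i\kappa_i'\,P_i\otimes\Pi_i\ge0$, where $\Pi_i(s)$ is the spectral
projection of $Q_i$ for $(\kappa_i(s),\infty)$. Hence
\[
 -(\log\det M)'=\Tr\big[M^{-1}(-M')\big]
 \ge\Tr\big[(G^{-1}\otimes I)(-M')\big]=\sum_iw_i\,N(Q_i>\kappa_i).
\]
Integrate over $(0,\infty)$, and use $M(\infty)=I$ and
$M(0)\le I+\sum_iP_i\otimes Q_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
By continuity we may assume that all $r_i$ and $y_i$ are positive. Write
\[
 X=C\odot H+W,\qquad X_0=D_{\br}^{1/2}CD_{\br}^{1/2}+D_{\by},\qquad
 \sigma_i=H_{ii}/r_i .
\]
Since $S(a\sigma)=aS(\sigma)-a\log a$ for a state $\sigma$ and $a\ge0$, both
\eqref{eq:deficit} and \eqref{eq:block} are rearrangements of
\begin{equation}\label{eq:goal}
 [S(X)-S(W)]-[S(X_0)-S(D_{\by})]\ge\sum_ic_{ii}r_iS(\sigma_i).
\end{equation}

\medskip\noindent\emph{Step 1: from entropies to determinants.}
For $t>0$ let
\[
 L(t)=\log\frac{\det(t+X)}{\det(t+W)},\qquad
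 L_0(t)=\log\frac{\det(t+X_0)}{\det(t+D_{\by})} .
\]
For fixed $x\ge0$, direct integration gives
\[
 \int_0^T\log(1+x/t)\,dt=-x\log x+x(1+\log T)+o(1)\qquad(T\to\infty).
\]
Apply this to the eigenvalues of $X,W,X_0,D_{\by}$. The multiples of $1+\log T$
cancel, because $\Tr(X-W)=\sum_ic_{ii}r_i=\Tr(X_0-D_{\by})$. So the left side of
\eqref{eq:goal} equals
\begin{equation}\label{eq:limit}
 \lim_{T\to\infty}\int_0^T\big(L(t)-L_0(t)\big)\,dt .
\end{equation}

\medskip\noindent\emph{Step 2: from determinants to eigenvalue counts.}
Choose Gram factorizations $c_{ij}=\langle g_i|g_j\rangle$ and
$H_{ij}=R_iR_j^\dagger$. Then $C\odot H=ZZ^\dagger$, where $Z$ has block rows
$\bra{g_i}\otimes R_i$. The identity $\det(I+EF)=\det(I+FE)$ gives
\[
 L(t)=\log\det\big(I+Z^\dagger(t+W)^{-1}Z\big)
     =\log\det\Big(I+\sum_iP_i\otimes Q_i(t)\Big),
\]
where $P_i=\ket{g_i}\bra{g_i}$ and $Q_i(t)=R_i^\dagger(t+W_i)^{-1}R_i$. The same
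computation, with the scalars $\sqrt{r_i},y_i$ in place of $R_i,W_i$, gives
\[
 L_0(t)=\log\det\Big(I+\sum_i\kappa_i(t)P_i\Big),\qquad
 \kappa_i(t)=\frac{r_i}{t+y_i}.
\]
We apply Lemma~\ref{lem:det} with these $P_i$, $Q_i(t)$ and $\kappa_i$. The
weights $w_i(s)$ do not depend on $t$.

The nonzero eigenvalues of $Q_i(t)$ are those of
$(t+W_i)^{-1/2}H_{ii}(t+W_i)^{-1/2}$. Congruence preserves the number of
positive eigenvalues, so for every $\kappa>0$,
\begin{equation}\label{eq:BS}
 N\big(Q_i(t)>\kappa\big)=N\big(H_{ii}-\kappa(t+W_i)>0\big)
 =N\big(H_{ii}/\kappa-W_i>t\big).
\end{equation}
At $\kappa=\kappa_i(s)$ the last matrix is
\begin{equation}\label{eq:pencil}
 Y_i(s)=(s+y_i)\sigma_i-W_i,\qquad\text{and}\qquad\Tr Y_i(s)=s .
\end{equation}
Lemma~\ref{lem:det} therefore says that
\begin{equation}\label{eq:counts}
 L(t)\ge\sum_i\int_0^\infty w_i(s)\,N\big(Y_i(s)>t\big)\,ds,\qquad
 L_0(t)=\sum_i\int_0^\infty w_i(s)\,\mathbf 1_{\{\Tr Y_i(s)>t\}}\,ds .
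\end{equation}

\medskip\noindent\emph{Step 3: integration.}
For real $x$ let $x_+=\max\{x,0\}$ and $h(x)=\min\{x_+,1\}$, so that
$\int_0^T\mathbf 1_{\{x>t\}}\,dt=T\,h(x/T)$. Every Hermitian $Y$ satisfies
\[
 \delta(Y):=\Tr h(Y)-h(\Tr Y)\ge0 .
\]
Indeed, if $Y$ has an eigenvalue at least $1$, then $\Tr h(Y)\ge1$. Otherwise
$\Tr h(Y)$ is the sum of the positive eigenvalues, which is at least
$(\Tr Y)_+$.

Integrate both parts of \eqref{eq:counts} over $0<t<T$ by Tonelli's theorem; the
integrals are finite by Step~1. Subtracting and substituting $s=Tu$, we get
\[
 \int_0^T(L-L_0)\,dt\ge
 \sum_i\int_0^\infty T^2w_i(Tu)\,\delta\big(Y_i(Tu)/T\big)\,du .
\]
The integrands on the right are nonnegative, and $\delta$ is continuous. For
fixed $u>0$, as $T\to\infty$,
\[
 T^2w_i(Tu)=\frac{T^2r_i}{(Tu+y_i)^2}\,\bra{g_i}G(Tu)^{-1}\ket{g_i}
 \longrightarrow\frac{c_{ii}r_i}{u^2},\qquad
 \frac{Y_i(Tu)}{T}\longrightarrow u\sigma_i .
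\]
By Fatou's lemma, \eqref{eq:limit} is at least
$\sum_ic_{ii}r_i\int_0^\infty\delta(u\sigma_i)\,u^{-2}\,du$. Finally, let
$\sigma$ be a state with nonzero eigenvalues $\lambda_j$. Then
$\delta(u\sigma)=0$ for $0<u\le1$, and
\[
 \int_0^\infty\frac{\delta(u\sigma)}{u^2}\,du
 =\int_1^\infty\frac{\sum_j\min\{u\lambda_j,1\}-1}{u^2}\,du
 =\sum_j(\lambda_j-\lambda_j\log\lambda_j)-1=S(\sigma).
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Strong additivity for phase-covariant channels}\label{sec:pc}

A channel $\A:\Mat_d\to\Mat_d$ is \emph{phase-covariant} if
$\A(U\rho U^\dagger)=U\A(\rho)U^\dagger$ for all $\rho$ and all unitaries $U$
that are diagonal in a fixed basis $\ket0,\dots,\ket{d-1}$.

\begin{lemma}[Normal form~\cite{SN}]\label{lem:pc}
A phase-covariant channel has the form
\[
 \A(\rho)=C\odot\rho+\sum_{i\ne j}p_{ij}\bra j\rho\ket j\,\ket i\bra i,
\]
where $C$ is positive semidefinite, $p_{ij}\ge0$, and
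$c_{jj}+\sum_{i:\,i\ne j}p_{ij}=1$ for each $j$.
\end{lemma}

\begin{proof}
Conjugation by $\diag(e^{\mathrm i\theta_k})$ multiplies $\ket i\bra j$ by
$e^{\mathrm i(\theta_i-\theta_j)}$. For $i\ne j$ these characters are distinct
and nontrivial. So $\A(\ket i\bra j)$ is a multiple of $\ket i\bra j$ for
$i\ne j$, and $\A(\ket j\bra j)$ is a diagonal state. The entries
$c_{ij}=\bra i\A(\ket i\bra j)\ket j$ form a principal submatrix of the Choi
matrix, so $C\ge0$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.2]{Wu}}]\label{thm:pc}
Every phase-covariant channel $\A:\Mat_d\to\Mat_d$ is strongly Holevo additive.
\end{theorem}

\begin{proof}
Fix a channel $\M$ and a pure input
$\ket\psi=\sum_j\sqrt{r_j}\,\ket j\otimes\ket{v_j}$, with unit vectors
$\ket{v_j}$. Then $\rho_{A'}=\sum_jr_jv_j$. By Lemma~\ref{lem:pc},
$(\A\otimes\M)(\psi)=C\odot H+W$, where
\[
 H=(\id\otimes\M)(\psi)\ge0,\qquad H_{jj}=r_j\M(v_j),\qquad
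 W_i=\sum_{j:\,j\ne i}p_{ij}r_j\M(v_j).
\]
Also $D_{\br}^{1/2}CD_{\br}^{1/2}+D_{\by}=\A(\phi)$ for
$\ket\phi=\sum_j\sqrt{r_j}\ket j$. Apply \eqref{eq:block}, and then concavity of
$S$ to each $W_i/y_i$. The total coefficient of $S(\M(v_j))$ is
$r_j(c_{jj}+\sum_{i:\,i\ne j}p_{ij})=r_j$, so
\[
 S((\A\otimes\M)(\psi))\ge S(\A(\phi))+\sum_jr_jS(\M(v_j)).
\]
Let $U=\diag(e^{2\pi\mathrm ij/d})_j$, and give the states
$\eta_\ell=U^\ell\phi\,U^{-\ell}$, $0\le\ell<d$, equal weights. By covariance
each output $\A(\eta_\ell)$ has entropy $S(\A(\phi))$, and their average is the
diagonal part of $\A(\phi)$. This is also the diagonal part of $\A(\rho_A)$,
since $\phi$ and $\rho_A$ have the same diagonal. Lemma~\ref{lem:criterion}
applies, with $\mathcal D$ keeping the diagonal.
\end{proof}

\section{Strong additivity for qubit channels}\label{sec:qubit}

Consider channels $\A:\Mat_d\to\Mat_2$ that, in some orthonormal output basis,
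have the form
\begin{equation}\label{eq:form}
 \A(\rho)=K\rho K^\dagger+\sum_{i=0}^1\Tr(E_i\rho)\ket i\bra i,\qquad
 K=\ket0\bra{a_0}+\ket1\bra{a_1},\qquad E_0,E_1\ge0 .
\end{equation}
Trace preservation means that $\sum_i(\ket{a_i}\bra{a_i}+E_i)=I$.

\begin{lemma}[{\cite[Lemma~5.1, $d=2$]{Wu}}]\label{lem:qubit}
Every channel $\A:\Mat_2\to\Mat_2$ has the form \eqref{eq:form}.
\end{lemma}

\begin{proof}
Take $\ket0=(\alpha,\beta)^{\mathsf T}$ and
$\ket1=(-\bar\beta,\bar\alpha)^{\mathsf T}$, and put
$F_{ij}=\A^*(\ket i\bra j)$, where $\A^*$ is the adjoint map. Since
$\bra1=(-\beta,\alpha)$, the function $\det F_{01}$ is a homogeneous quartic
polynomial in $(\alpha,\beta)$. It therefore vanishes at some unit vector of
$\C^2$, which we fix. Now $F_{01}$ has rank at most one.

The block matrix $(F_{ij})$ is positive semidefinite by complete positivity.
Hence $F_{01}=F_{00}^{1/2}\Gamma F_{11}^{1/2}$ for a contraction
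$\Gamma$~\cite[Proposition~1.3.2]{Bhatia}. We may take
$\Gamma=F_{00}^{-1/2}F_{01}F_{11}^{-1/2}$, with inverses on the supports, so
$\Gamma=\ket{b_0}\bra{b_1}$ with $\|b_i\|\le1$. Put
$\ket{a_i}=F_{ii}^{1/2}\ket{b_i}$ and $E_i=F_{ii}-\ket{a_i}\bra{a_i}\ge0$. Then
$F_{01}=\ket{a_0}\bra{a_1}$, and \eqref{eq:form} follows from
$\bra j\A(\rho)\ket i=\Tr(F_{ij}\rho)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~5.2]{Wu}; see also~\cite{Kitamura}}]
\label{thm:qubit}
Every channel $\A:\Mat_d\to\Mat_2$ of the form \eqref{eq:form}, and hence every
qubit-to-qubit channel, is strongly Holevo additive.
\end{theorem}

\begin{proof}
Fix a channel $\M$ and a pure input $\psi$. Put
$\ket{v_i}=(\bra{a_i}\otimes I)\ket\psi$ and
$\omega_i=\Tr_A[(E_i\otimes I)\psi]$. The four positive operators
$\ket{v_i}\bra{v_i}$ and $\omega_i$ sum to $\rho_{A'}$. Normalizing the nonzero
ones gives an ensemble $\{q_k,\tau_k\}$ for $\rho_{A'}$.

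We have $(\A\otimes\M)(\psi)=H+W$, with $H_{ij}=\M(\ket{v_i}\bra{v_j})$ and
$W_i=\M(\omega_i)$. Here $H\ge0$ by complete positivity,
$r_i=\bra{a_i}\rho_A\ket{a_i}$ and $y_i=\Tr(E_i\rho_A)$. With all $c_{ij}=1$,
inequality \eqref{eq:block} reads
\begin{equation}\label{eq:qubit}
 S((\A\otimes\M)(\psi))\ge S(X_0)+\sum_kq_kS(\M(\tau_k)),\qquad
 X_0=\begin{pmatrix}r_0+y_0&\sqrt{r_0r_1}\\ \sqrt{r_0r_1}&r_1+y_1\end{pmatrix}.
\end{equation}

The Hermitian matrix
$\rho_A^{1/2}\big(r_1\ket{a_0}\bra{a_0}-r_0\ket{a_1}\bra{a_1}\big)\rho_A^{1/2}$
has trace zero. Its diagonal therefore vanishes in the discrete Fourier
transform $\{\ket{f_\ell}\}$ of an orthonormal eigenbasis. Put
$\ket{\xi_\ell}=\rho_A^{1/2}\ket{f_\ell}$, discard zero vectors, and write
$\ket{\xi_\ell}\bra{\xi_\ell}=p_\ell\eta_\ell$ with $\eta_\ell$ a state. Then
$\sum_\ell p_\ell\eta_\ell=\rho_A$. The numbers
$z_{i\ell}=|\langle a_i|\xi_\ell\rangle|$ satisfy
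\[
 r_1z_{0\ell}^2=r_0z_{1\ell}^2,\qquad\sum_\ell z_{i\ell}^2=r_i,
 \qquad\text{and so}\qquad\sum_\ell z_{0\ell}z_{1\ell}=\sqrt{r_0r_1}.
\]
The off-diagonal entries of $p_\ell\A(\eta_\ell)$ have modulus
$z_{0\ell}z_{1\ell}$. Conjugation by a suitable diagonal unitary $U_\ell$ makes
them nonnegative, and then
$\sum_\ell p_\ell U_\ell\A(\eta_\ell)U_\ell^\dagger=X_0$. Concavity gives
$S(X_0)\ge\sum_\ell p_\ell S(\A(\eta_\ell))$. Together with \eqref{eq:qubit},
this verifies Lemma~\ref{lem:criterion} with $\mathcal D=\id$.
Lemma~\ref{lem:qubit} gives the qubit-to-qubit case.
\end{proof}

\section{Discussion}

The proof turns on the choice of the caps $\kappa_i(s)=r_i/(s+y_i)$, which are
read off from the scalar problem. With this choice every pencil $Y_i(s)$ has
trace $s$. The two expressions in \eqref{eq:counts} then differ only in that one
counts the eigenvalues of $Y_i(s)$ and the other merges them into their sum. No
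relation between the eigenvectors of different blocks is needed.

Wu's joint convexity lemma is now a consequence of the theorem. Let
$f_C(\br,\by)$ be the right side of \eqref{eq:deficit}. Taking
$H_{ij}=\diag\big(\sqrt{r_ir_j},\sqrt{r_i'r_j'}\big)$ and
$W_i=\diag(y_i,y_i')$ gives
\[
 f_C(\br,\by)+f_C(\br',\by')\ge f_C(\br+\br',\by+\by').
\]
Since $f_C$ is homogeneous of degree one, it is convex.

The argument needs $W$ to be block diagonal, so that the spectrum of $Q_i(t)$
depends only on $H_{ii}$ and $W_i$. It does not give the later theorems for all
channels with a qubit output or a qubit input~\cite{Goel,AdessoFang,ZhenWang}.
Can those also be proved by counting eigenvalues?

\section*{AI usage}

This paper, including the proof in Section~\ref{sec:block}, was produced by an
AI model. The proofs have not been formally verified.

\begin{thebibliography}{99}\small

\bibitem{Holevo} A.~S. Holevo. The capacity of the quantum channel with general
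signal states. \emph{IEEE Trans. Inf. Theory} 44, 269--273 (1998).

\bibitem{SW} B.~Schumacher and M.~D. Westmoreland. Sending classical information
via noisy quantum channels. \emph{Phys. Rev. A} 56, 131--138 (1997).

\bibitem{Shor} P.~W. Shor. Additivity of the classical capacity of
entanglement-breaking quantum channels. \emph{J. Math. Phys.} 43, 4334--4340
(2002).

\bibitem{KingUnital} C.~King. Additivity for unital qubit channels.
\emph{J. Math. Phys.} 43, 4641--4653 (2002).

\bibitem{KingDepol} C.~King. The capacity of the quantum depolarizing channel.
\emph{IEEE Trans. Inf. Theory} 49, 221--229 (2003).

\bibitem{Hastings} M.~B. Hastings. Superadditivity of communication capacity
using entangled inputs. \emph{Nature Phys.} 5, 255--257 (2009).

\bibitem{Tang} Z.~Tang, C.~Zhu, G.~Bai and X.~Wang. Classical capacity and
entanglement cost of the amplitude damping channel. arXiv:2609.28592 (2026).

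\bibitem{Fang} K.~Fang. The classical capacity of generalized amplitude-damping
channels and its strong-converse exponent. arXiv:2609.14621 (2026).

\bibitem{OpenAI} OpenAI. Classical capacity and entropy inequalities for
generalized amplitude damping. Preprint, github.com/openai/math (2026).

\bibitem{Kitamura} K.~Kitamura. Lean proof of strong Holevo additivity for qubit
channels. GitHub repository, revision 90e61c4 (2026).

\bibitem{Wu} P.~Wu. Classical communication over quantum channels: does
entanglement help in nature? arXiv:2610.40585 (2026).

\bibitem{SongFang} Z.~Song and K.~Fang. Second-order classical capacity of
several classes of quantum channels. arXiv:2612.05246 (2026).

\bibitem{Das} S.~Das. Classical capacity of quantum channels: Optimal signals
and regularization. arXiv:2612.29236 (2026).

\bibitem{Goel} D.~Goel. One local qubit forces universal additivity and
single-letter classical capacities. Zenodo, version~3 (2026).

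\bibitem{AdessoFang} G.~Adesso and K.~Fang. Entanglement cost of all
qubit--qudit states. arXiv:2612.26557 (2026).

\bibitem{ZhenWang} G.~Zhen and X.~Wang. Strong additivity of minimum output von
Neumann entropy for all qubit-input channels. arXiv:2612.35180 (2026).

\bibitem{Lempert} L.~Lempert. A maximum principle for Hermitian (and other)
metrics. \emph{Proc. Amer. Math. Soc.} 143, 2193--2200 (2015).

\bibitem{Lieb} E.~H. Lieb. Convex trace functions and the
Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 267--288 (1973).

\bibitem{Lorentz} G.~G. Lorentz. An inequality for rearrangements.
\emph{Amer. Math. Monthly} 60, 176--179 (1953).

\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain
polyhedra. In \emph{Combinatorial Structures and their Applications}, 69--87.
Gordon and Breach (1970).

\bibitem{AKP} M.~A. Alhejji and C.~Kelson-Packer. A majorization relation for a
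sum of two tensor products of positive semidefinite operators.
arXiv:2607.07913 (2026).

\bibitem{Birman} M.~Sh. Birman. On the spectrum of singular boundary-value
problems. \emph{Mat. Sb.} 55, 125--174 (1961).

\bibitem{Schwinger} J.~Schwinger. On the bound states of a given potential.
\emph{Proc. Natl. Acad. Sci. USA} 47, 122--129 (1961).

\bibitem{Frenkel} P.~E. Frenkel. Integral formula for quantum relative entropy
implies data processing inequality. \emph{Quantum} 7, 1102 (2023).

\bibitem{Pullagurla} A.~R. Pullagurla. Sandwiched norm multiplicativity,
$\mathbb Z_2$-covariant R\'enyi capacities, and strong-converse exponents for
rank-one-reset channels, with Schur-weighted Schatten compression and a scalar
$3\times3$ support-graph classification (computer-assisted). Zenodo (2026).

\bibitem{HS} A.~S. Holevo and M.~E. Shirokov. On Shor's channel extension and
constrained channels. \emph{Commun. Math. Phys.} 249, 417--430 (2004).

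\bibitem{SN} S.~Singh and I.~Nechita. Diagonal unitary and orthogonal symmetries
in quantum theory. \emph{Quantum} 5, 519 (2021).

\bibitem{Bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton
University Press (2007).

\end{thebibliography}
\end{document}
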